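# Minimax Zeroth-Order Non-Convex Learning under a Variation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online maximization of Lipschitz, non-concave payoffs in dimension $d$ when the learner sees only the payoff of the action played. For $d\ge2$, we determine the minimax static and dynamic regret, up to constants, over $T$ rounds with total variation at most $V$. They are
$$T^{1-\frac1d}+T^{\frac{d-1}{d+2}}V^{\frac2{d+2}}\qquad\text{and}\qquad T^{1-\frac1d}+T^{\frac d{d+1}}V^{\frac1{d+1}}.$$
Both rates improve polynomially on those of hierarchical dual averaging when $1\le V\le T^{1-c}$ with $c>0$, and the second disproves the conjectured optimality of its dynamic regret. Each is attained without knowledge of $T$ or $V$. A single policy attains both at once, up to a factor $\log^2T$ in the dynamic regret. For $d=1$ the same minimax rates hold up to logarithms, but full adaptation of the dynamic regret to $V$ is impossible.

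## 1. Introduction

In zeroth-order optimization, an objective is accessible only through its values. In the online version of the problem, the objective also changes between queries. At each round $t=1,2,\dots$:

1. The learner picks a point $x_t$ in a compact convex set $\mathcal K\subset\mathbb R^d$.
2. A bounded Lipschitz payoff function $u_t$, chosen by an adversary, is evaluated at $x_t$.
3. The learner collects and observes $u_t(x_t)$, and sees nothing else.

Performance is compared with the best fixed action (*static regret*) or with the best action of every round (*dynamic regret*).

The worst-case static regret has order $T^{(d+1)/(d+2)}$, up to logarithms [9, 10]. Héliou, Martin, Mertikopoulos and Rahier [8] attain this rate with hierarchical dual averaging (HDA). With a different tuning, which requires a bound $V$ on the total variation of the payoffs [3], HDA has dynamic regret of order $T^{(d+2)/(d+3)}V^{1/(d+3)}$. They conjecture that this is optimal. If noise is added to the observations, the conjectured rate is indeed correct for $d=1$, as shown by Nguyen, Gaucher and Vernade [15].

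The protocol of [8], however, has no observation noise, so the adversary must spend variation to hide information. This has been exploited for $K$-armed bandits. Wei, Hong and Lu [18] obtain dynamic regret of order $\sqrt{KTV}$ in the zero-variance case, and Bubeck, Li, Luo and Wei [4] obtain static regret of order $K+\sqrt{KV}$. Running their methods on a grid, at an additional cost $TK^{-1/d}$, already improves on HDA. These are the best earlier bounds we know for this protocol. The table compares them with ours for $1\le V\le T$, omitting logarithms.

| | Static regret | Dynamic regret |
|---|---|---|
| HDA [8] | $T^{\frac{d+1}{d+2}}$ | $T^{\frac{d+2}{d+3}}V^{\frac1{d+3}}$ |
| [4] and [18] on a grid | $T^{\frac d{d+1}}+T^{\frac d{d+2}}V^{\frac1{d+2}}$ | $T^{\frac{d+1}{d+2}}V^{\frac1{d+2}}$ |
| This paper (optimal) | $T^{1-\frac1d}+T^{\frac{d-1}{d+2}}V^{\frac2{d+2}}$ | $T^{\frac d{d+1}}V^{\frac1{d+1}}$ |

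The rate $T^{1-1/d}$ is known in two easier problems. One is the optimization of a single fixed function; see Ozaki and Liu [16]. The other allows two evaluations of each $u_t$, where Eldowa et al. [7] obtain static regret $\max\{T^{1-1/d},\sqrt T\}$ up to logarithms.

**Our contributions.** We prove the last row of the table and matching lower bounds. For $d\ge2$ the bounds contain no logarithms, and the policies know neither $T$ nor $V$. We also combine the two policies into one. For example, when $d=2$ and $V=\sqrt T$, the two tunings of HDA give $T^{3/4}$ and $T^{9/10}$, whereas the combined policy gives $T^{1/2}$ and $T^{5/6}\log^2T$ in the same run.

The analysis has three components.

*(a) Clipped comparisons.* We compare nearby actions in consecutive rounds and feed the differences to dual averaging [14]. Coupled queries on a tree appear in [7], and related multilevel constructions in [5, 12]. Here the two queries see different functions. We clip their difference and show that the resulting bias is controlled by an observable part of the variation. Replaying the winner then cancels the stability term, an idea adapted from [4]. We also use the log-barrier [19] and implicit exploration [11].

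*(b) Audited search.* We run the optimistic tree search of Munos [13] and audit each cell with density inversely proportional to its side, a form of inverse-gap weighting [1]. A failed test triggers a restart, as in [2], and certifies that variation has been spent.

*(c) Paying for tracking with negative regret.* This idea is due to Qian and Wei [17]. Zhang [20] implements it for finitely many arms with randomized dyadic subroutines and a doubling credit threshold. We follow that design, using tree searches as the subroutines.

## 2. Setup and preliminaries

### 2.1. The model

Let $\mathcal K=[0,1]^d$, with the sup norm.

**Assumption 1.** Every $u_t\colon\mathcal K\to[0,1]$ is $1$-Lipschitz.

This normalization affects only constants. For a general convex body, upper bounds follow by projecting from an enclosing cube onto the body, and lower bounds by projecting from the body onto an inscribed cube.

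Unless stated otherwise, the adversary is *oblivious*: the stream $(u_t)$ is fixed before play. We write $\lesssim$ for inequality up to a constant depending only on $d$. For $a\in(0,1]$, let $\lceil a\rceil_2$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $a$.

### 2.2. Regret: static and dynamic

With $M_t=\max_xu_t(x)$, define
$$\operatorname{Reg}(T)=\max_{x\in\mathcal K}\sum_{t=1}^T[u_t(x)-u_t(x_t)],\qquad \operatorname{DynReg}(T)=\sum_{t=1}^T[M_t-u_t(x_t)].$$
For an oblivious stream, the maximizing $x$ is deterministic. The variation on an interval $I$ of rounds is
$$V(I)=\sum_{t:\ t,t+1\in I}\|u_{t+1}-u_t\|_\infty ,$$
and $V_T=V(\{1,\dots,T\})\le T$. Our target rates are
$$\Phi(T,V)=T^{1-\frac1d}+T^{\frac{d-1}{d+2}}V^{\frac2{d+2}},\qquad \Psi(T,V)=T^{1-\frac1d}+T^{\frac d{d+1}}V^{\frac1{d+1}}.$$

*Remark 1.* We describe each policy for a known horizon. Its *anytime version* runs it successively with horizons $12\cdot2^k$, $k\ge0$. To analyze an unfinished run, extend the stream by zero functions for static regret, and by copies of the last function for dynamic regret. The first extension adds at most $1$ to the variation, and $\Phi(T,V+1)\le2\Phi(T,V)$. The second adds nothing. The bounds for the successive runs sum geometrically, except for $\Phi$ when $d=1$, where one logarithm is lost.

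## 3. Dual averaging with clipped comparisons

### 3.1. Basic setup

Let $\mathcal P_j$ be the partition of $\mathcal K$ into $2^{dj}$ dyadic cubes of side $2^{-j}$, and let $S_j(x)$ be the cube containing $x$. Fix a resolution $\varepsilon=2^{-J}$ with $J\ge1$, and a number $\lambda\ge1$. Let $\mathcal Z$ be the set of centers of the cubes in $\mathcal P_J$.

Let $\pi$ be the probability vector on $\{1,\dots,J\}$ with $\pi_j\propto2^{(d-1)j/4}$, and set
$$\rho_j=2^{1-j},\qquad \gamma_j=4^{j-J}2^{-dj},\qquad \sigma_j=\frac{2\lambda\rho_j}{\pi_j},\qquad \eta_j=\frac{\pi_j^2}{144\lambda\sigma_j}.$$

### 3.2. The choice map

For a distribution $p$ on $\mathcal Z$, define the regularizer
$$h(p)=-\sum_{j=1}^J\frac1{\eta_j}\sum_{S\in\mathcal P_j}\log\Big(1+\frac{p(S)}{\gamma_j}\Big).$$
Time is divided into *blocks* of four rounds. Given the estimators $\hat u_1,\dots,\hat u_{s-1}$ defined below, block $s$ uses
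$$p_s=\arg\max_p\Big\{\sum_{s'<s}\langle\hat u_{s'},p\rangle-h(p)\Big\}.$$

### 3.3. Estimators

In a block with distribution $p$, draw $l\sim\pi$ and $X\sim p$ independently. Then draw $X'$ from $p$ conditioned on $S_{l-1}(X)$. Given $l$, both $X$ and $X'$ have law $p$.

A *duel* plays $X$ and $X'$ in two consecutive rounds, in uniformly random order. Let $D$ be the payoff observed at $X$ minus the payoff observed at $X'$. The *winner* is $X$ if $D\ge0$, and $X'$ otherwise. The block follows one of three equally likely modes.

1. Duel first. Then play the winner twice with probability $1/\lambda$, and otherwise play $X$ twice.
2. Play $X$ twice, then duel.
3. Play $X$ four times, and set $D=0$.

In mode 3, let $\hat v$ be the largest of the four payoffs minus the smallest. In the other modes, let $\hat v=0$. Writing $\operatorname{clip}_\sigma$ for projection onto $[-\sigma,\sigma]$, put
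$$Y=\operatorname{clip}_{\sigma_l}(D)+2\rho_l\mathbf 1\{|D|>\sigma_l\}.$$
The estimator is $\hat u=\sum_{j=1}^J\hat u^j$, where $\hat u^j$ is constant on each $S\in\mathcal P_j$, with value
$$\hat u^j(S)=\frac{\rho_j\gamma_j+\frac3{2\pi_j}Y\,\mathbf 1\{l=j,\ X\in S\}}{p(S)+\gamma_j}.\tag{1}$$

### 3.4. Regret analysis

For horizon $T=4n$, *chained dual averaging* (CDA) executes fresh runs $k=0,1,\dots$ of this procedure. Set
$$w_k=2^kn^{1-1/d},\qquad \lambda_k=2^{kd/(d+2)},\qquad B_k=\frac{w_k}{\lambda_k}=n^{\frac{d-1}{d+2}}w_k^{\frac2{d+2}}.$$
Run $k$ uses $\lambda=\lambda_k$ and the largest resolution $\varepsilon=2^{-J}\le\min\{1/2,B_k/n\}$. It ends once the sum of its values $\hat v$ reaches $w_k$.

We state the guarantee in a form that allows CDA to be paused between blocks.

**Proposition 1.** *Suppose that each block's four functions, and whether the block takes place, are determined before the policy's random draws for that block. Suppose that there are at most $T/4$ blocks and that the variation is surely at most $V$. Then the expected regret of CDA against any fixed $x$ is $\lesssim\Phi(T,V)$ if $d\ge2$, and $\lesssim\Phi(T,V)\log^5T$ if $d=1$.*

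The proof is in Appendix A.

## 4. Hierarchical search with audits

### 4.1. The splitting mechanism

A *tree of accuracy* $\varepsilon\in\{1,\frac12,\dots\}$ is a partition of $\mathcal K$ into dyadic cubes, called leaves. Each leaf $S$ has a side $r_S\ge\varepsilon$ and a label $m_S\in[0,1]$. A fresh tree has the single leaf $\mathcal K$, with label $0$. Put
$$U=\max_S\,(m_S+6r_S),$$
and call a maximizing leaf the *leader*.

A query in a leaf $S$ with payoff $y$ *fails* if $|y-m_S|>3r_S$. Its *excess* is then $|y-m_S|-2r_S$. A *step* is a query at the center of the leader. If the step does not fail and the leader has side greater than $\varepsilon$, the leader is split into its $2^d$ children, each labelled $y$.

**Lemma 1.** *A tree has the following properties.*

1. *$0\le U\le6$, and $6r_S\le U-m_S\le18r_S$ for every leaf $S$.*
2. *The sides of all split leaves sum to at most $H(\varepsilon)$, where $H(\varepsilon)=\varepsilon^{1-d}$ for $d\ge2$ and $H(\varepsilon)=\log_2(1/\varepsilon)$ for $d=1$.*
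3. *If an interval $I$ contains the tree's lifetime up to round $t$, then $M_t\le U+V(I)$. A failure at round $t$ has excess in $(\varepsilon,\min\{1,V(I)\}]$.*

### 4.2. The audited search algorithm

*Audited hierarchical search* (AHS) proceeds in episodes. Episode $k=1,2,\dots$ starts with a fresh tree of accuracy $\varepsilon^{(k)}$ and ends at its first failed query.

Let $r(x)$ be the side of the leaf containing $x$. In each round, AHS queries a point drawn from the sub-probability density $\varepsilon^{(k)}/r(x)$; we call this query an *audit*. With the remaining probability it takes a step. Audits do not alter the tree.

For $d\ge2$, the accuracy is
$$\varepsilon^{(k)}=\big\lceil(k/T)^{1/d}\big\rceil_2.$$
For $d=1$, it is $\varepsilon^{(k)}=\lceil\sqrt{A_k/T}\rceil_2$. Here $A_1\in[1/T,1]$ is a parameter, equal to $1$ by default, and $A_{k+1}-A_k$ is the excess of the $k$-th failure.

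**Proposition 2.** *Let $d\ge2$, and allow $u_t$ to depend on the history before round $t$. Let $\tau\le T$ be a stopping time, by which AHS has begun $N$ episodes and seen $F$ failures. For a constant $C_1=C_1(d)$,*
$$\mathbb E[\operatorname{DynReg}(\tau)]\le C_1T^{1-1/d}\,\mathbb E[N^{1/d}],\qquad T^{1-1/d}F^{1/d}\le2\Psi(T,V_T).$$

Lemma 1 and Proposition 2 are proved in Appendix B.

### 4.3. The combined policy

Let $d\ge2$, and let $T/12$ be a power of two. Group the rounds into *frames* of three. A *window* is a dyadic interval of frames. Its length $n$ takes one of the $\Lambda=1+\log_2(T/3)$ values $1,2,4,\dots,T/3$.

The policy proceeds in stages $i=0,1,\dots$. Each stage has a scouting phase followed by a tracking phase, and uses
$$W_i=2(C_1+12)\,2^iT^{1-1/d},\qquad \alpha_i=\frac{W_i}{256\Lambda T}.$$

**Scouting.** A single copy of CDA with horizon $T/3$ serves all stages. It advances by one round in each scouting frame and is paused otherwise.

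Each window receives a *probe*, which is a fresh tree, at its first frame in the phase. The probe is deleted when the window or the phase ends. For a window of length $n$, the probe is independently declared *deep* with probability $q_n=\min\{1,\alpha_in^{1/d}\}$. Its initial accuracy is
$$\lceil n^{-1/d}\rceil_2\ \text{ if it is deep},\qquad \big\lceil\min\{1,(\alpha_in)^{-1/(d-1)}\}\big\rceil_2\ \text{ otherwise}.$$
A probe of current accuracy $\varepsilon$ *bids* $U-10\varepsilon$. If CDA proposes the action $a$, the frame runs as follows.

1. Play $a$ and observe $y^0$. Set $\beta=(\text{highest bid}-y^0)_+$.
2. Choose one of the other two rounds by a fair coin. Play $a$ in that round and observe $y^1$.
3. In the remaining round, play $a$ if $\beta=0$. Otherwise take a step of the highest bidder and observe $y^2$.
4. If $\beta>0$, and either the step failed or $y^1>y^0+\varepsilon$, *reset* that probe to a fresh tree of accuracy $2\varepsilon$.
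5. Report $y^0$ to CDA with probability $1/3$, and $y^1$ otherwise.

The phase ends at the first multiple of four frames at which its values $\beta$ sum to at least $W_i$.

**Tracking.** Run a fresh copy of AHS, tuned for horizon $T$, until its $2^{di}$-th failure. Then play arbitrarily until the total number of rounds is a multiple of $12$.

## 5. Analysis and results

In this section the policies are the anytime versions of Remark 1, unless stated otherwise.

**Static regret.** Proposition 1 and Remark 1 give the following bound.

**Theorem 1.** *If $d\ge2$, then for every stream and every $T$, CDA satisfies*
$$\mathbb E[\operatorname{Reg}(T)]\lesssim T^{1-\frac1d}+T^{\frac{d-1}{d+2}}V_T^{\frac2{d+2}}.$$
*If $d=1$, it satisfies $\mathbb E[\operatorname{Reg}(T)]\lesssim(1+V_T^{2/3})\log^6(2T)$.*

For $d\ge2$, the bound is always $O(T^{(d+1)/(d+2)})$. As long as $V_T\le T^{1-1/d}$, it has the same order as the optimal regret for a fixed function.

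**Dynamic regret guarantees.** The next theorem is proved in Appendix B.

**Theorem 2.** *If $d\ge2$, then for every $T$, even against an adaptive adversary, AHS satisfies*
$$\mathbb E[\operatorname{DynReg}(T)]\lesssim T^{1-\frac1d}+T^{\frac d{d+1}}\,\mathbb E\big[V_T^{\frac1{d+1}}\big].$$
*If $d=1$, its expected dynamic regret on every stream is $\lesssim\sqrt{T(1+V_T)}\log(2T)$. If also $T$ and a bound $V\ge V_T$ are known, it can be tuned to achieve $\lesssim(1+\sqrt{TV})\log(2T)$.*

The learner does not have to choose between the two benchmarks, as we show in Appendix C.

**Theorem 3.** *If $d\ge2$, then for every stream and every $T$, the combined policy satisfies both*
$$\mathbb E[\operatorname{Reg}(T)]\lesssim\Phi(T,V_T)\qquad\text{and}\qquad\mathbb E[\operatorname{DynReg}(T)]\lesssim\Psi(T,V_T)\log^2(2T).$$

**Optimality.** The lower bounds are proved in Appendix D.

**Theorem 4.** *Fix $d\ge1$, $T\ge1$, $V\in[0,T]$, and any policy, which may depend on these parameters.*

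1. *Some stream with $V_T\le V$ forces $\mathbb E[\operatorname{Reg}(T)]\gtrsim\Phi(T,V)$.*
2. *Some stream with $V_T\le V$ forces $\mathbb E[\operatorname{DynReg}(T)]\gtrsim\Psi(T,V)$.*
3. *Let $d=1$ and $B>0$. If $\mathbb E[\operatorname{DynReg}(T)]\le B$ whenever $V_T=0$, then some stream with $V_T\le1/4$ forces $\mathbb E[\operatorname{DynReg}(T)]\ge\frac1{16}\lfloor T/\lceil16B\rceil\rfloor$.*

**Corollary 1.** *Over streams with $V_T\le V\le T$, the minimax static and dynamic regrets are $\Theta(\Phi(T,V))$ and $\Theta(\Psi(T,V))$ for every $d\ge2$. For $d=1$, the same holds up to logarithmic factors.*

By part 3 of Theorem 4, no one-dimensional policy is within logarithmic factors of $\Psi$ for all $V$ at once. So Theorem 3 cannot extend to $d=1$.

*Remark 2.* Our upper bounds rely on exact observations, and Theorems 1 and 3 rely on obliviousness. Unlike HDA, the policies restart. We have not optimized the dependence on $d$. We do not know whether the logarithms for $d=1$, or those in Theorem 3, are necessary.

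## Appendix A. Regret guarantees for chained dual averaging

Fix a block and condition on the past, so that $p$ and the four payoff functions are fixed. Let $f$ be the average of these functions. Let $\omega(z)$ be the largest of their values at $z$ minus the smallest. Put
$$\bar\omega=\langle\omega,p\rangle=3\,\mathbb E\hat v,\qquad \Omega=\omega(X)+\omega(X'),\qquad G=\mathbb E|f(X)-f(X')|.$$
Note that $\mathbb E[\Omega\mid l]=2\bar\omega$. With $\mathcal D_h$ the Bregman divergence of $h$, define the stability term
$$\Sigma=\max_q\{\langle\hat u,q-p\rangle-\mathcal D_h(q,p)\},$$
where $q$ ranges over distributions on $\mathcal Z$. We will use
$$\sum_j2^{dj}\rho_j\gamma_j=2\cdot4^{-J}\sum_j2^j\le4\varepsilon.\tag{2}$$

**Lemma A.1.** *For every $z\in\mathcal Z$,*
$$f(z)-\langle f,p\rangle\le\mathbb E[\hat u(z)-\langle\hat u,p\rangle]+8\varepsilon+\frac{3\bar\omega}\lambda.\tag{3}$$
*Moreover,*
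$$\mathbb E\Sigma\le4\varepsilon+\frac{G+2\bar\omega}{12\lambda},\tag{4}$$
$$\mathbb E[\text{payoff of the block}]\ge4\langle f,p\rangle+\frac{G-4\bar\omega}{3\lambda}.\tag{5}$$

*Proof.* **Step 1: Bias.** Condition further on $l=j$, on $X,X'$, and on the mode, assumed to be 1 or 2. Then $D=\delta\pm\xi$ with a fair sign. Here $\delta$ is the difference between the values at $X$ and $X'$ of the average of the duel's two functions. We have $|\delta|\le\rho_j$ and $0\le\xi\le\Omega/2$.

If neither value of $D$ is clipped, then $\mathbb EY=\delta$. Otherwise $\xi>\sigma_j-\rho_j\ge\sigma_j/2$. In that case
$$\mathbb E\operatorname{clip}_{\sigma_j}(D)=\tfrac12\big[\operatorname{clip}_{\sigma_j}(\xi+\delta)-\operatorname{clip}_{\sigma_j}(\xi-\delta)\big]$$
lies between $0$ and $\delta$, while the second term of $Y$ has mean in $[\rho_j,2\rho_j]$. In both cases,
$$0\le\mathbb EY-\delta\le3\rho_j\mathbf 1\{\xi>\sigma_j/2\}\le\frac{3\pi_j\Omega}{2\lambda}.\tag{6}$$

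Let $f(S)$ be the $p$-weighted mean of $f$ on $S\cap\mathcal Z$, or the unweighted mean if $p(S)=0$. For $S\in\mathcal P_j$ with parent $S'$, put $\Delta(S)=f(S)-f(S')$. Then
$$|\Delta(S)|\le\rho_j,\qquad\sum_{S\in\mathcal P_j}p(S)\Delta(S)=0,\qquad\sum_{j=1}^J\Delta(S_j(z))=f(z)-\langle f,p\rangle.$$

Modes 1 and 2 are equally likely. So, by (6), the mean of $Y$ given a duel, $l=j$ and $X\in S$ has the form $\Delta(S)+b(S)$, where
$$b(S)\ge0,\qquad\sum_{S\in\mathcal P_j}p(S)b(S)\le\frac{3\pi_j\bar\omega}\lambda.$$
We set $b(S)=0$ when $p(S)=0$. A duel has probability $2/3$, so (1) gives
$$\mathbb E\hat u^j(S)=\frac{p(S)(\Delta(S)+b(S))+\gamma_j\rho_j}{p(S)+\gamma_j}\in\Big[\Delta(S),\ \Delta(S)+b(S)+\frac{2\rho_j\gamma_j}{p(S)+\gamma_j}\Big].$$
The lower endpoint gives $\mathbb E\hat u(z)\ge f(z)-\langle f,p\rangle$. The upper endpoint and (2) give $\mathbb E\langle\hat u,p\rangle\le3\bar\omega/\lambda+8\varepsilon$. This proves (3).

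**Step 2: Stability.** For $S\in\mathcal P_j$, let $\nu_S$ be the numerator in (1), and let $\theta_S=(q(S)+\gamma_j)/(p(S)+\gamma_j)$. Then
$$\langle\hat u,q-p\rangle-\mathcal D_h(q,p)=\sum_j\sum_{S\in\mathcal P_j}\Big[\nu_S(\theta_S-1)-\frac{\theta_S-1-\log\theta_S}{\eta_j}\Big].$$
Since $2\rho_l\le\sigma_l$, we have $|Y|\le2\min\{|D|,\sigma_l\}$. Hence $\eta_j|\nu_S|\le\eta_j(\rho_j+3\sigma_j/\pi_j)\le1/2$. For $|a|\le1/2$,
$$\sup_{\theta>0}\{a(\theta-1)-(\theta-1-\log\theta)\}=-a-\log(1-a)\le a^2.$$
Using $2\eta_j\rho_j\gamma_j\le1$, the bound (2), and $Y^2\le4\sigma_l|D|$, we obtain
$$\Sigma\le\sum_j\eta_j\sum_{S\in\mathcal P_j}\nu_S^2\le2\sum_j\eta_j2^{dj}\rho_j^2\gamma_j^2+\frac{9\eta_lY^2}{2\pi_l^2}\le4\varepsilon+\frac{|D|}{8\lambda}.$$
In a duel, $D$ is within $\Omega$ of $f(X)-f(X')$. Thus $\mathbb E|D|\le\frac23(G+2\bar\omega)$, which proves (4).

**Step 3: Replaying the winner.** Without a replay, all four actions have law $p$, and the expected payoff is $4\langle f,p\rangle$. A replay has probability $1/(3\lambda)$, independently of $(X,X')$. In a replay round with function $u$, the winner earns at least
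$$\frac{u(X)+u(X')}2+\frac{|D|-\Omega}2\ge\frac{u(X)+u(X')}2+\frac{|f(X)-f(X')|-2\Omega}2,$$
because $D$ is within $\Omega$ of $u(X)-u(X')$. Summing over the two replay rounds gives (5). ∎

*Proof of Proposition 1.* Consider one run. Let $h^*(y)=\max_q\{\langle y,q\rangle-h(q)\}$, with maximizer $p$. First-order optimality gives $\langle y,q\rangle-h(q)\le h^*(y)-\mathcal D_h(q,p)$ for all $q$, and therefore
$$h^*(y+\hat u)\le h^*(y)+\langle\hat u,p\rangle+\Sigma.$$
Telescoping over the blocks of the run yields, on every sample path,
$$\sum_s\big[\hat u_s(z)-\langle\hat u_s,p_s\rangle-\Sigma_s\big]\le\max h-\min h.\tag{7}$$

By Jensen's inequality and $h\le0$,
$$\max h-\min h\le576\lambda^2\sum_{j=1}^J\frac{2^{(d-1)j}}{\pi_j^3}\log(1+4^{J-j}).$$
If $d\ge2$, then $\pi_j\gtrsim2^{-(d-1)(J-j)/4}$, so the right side is $\lesssim\lambda^2\varepsilon^{1-d}$. If $d=1$, then $\pi_j=1/J$, and it is $\lesssim\lambda^2J^5$.

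Choose $z\in\mathcal Z$ within $\varepsilon/2$ of $x$. When we combine (3), (4) and (5), the terms in $G$ cancel. The conditional expected regret of a block against $x$ is therefore at most
$$4\,\mathbb E[\hat u(z)-\langle\hat u,p\rangle-\Sigma]+50\varepsilon+\frac{42}\lambda\,\mathbb E\hat v.$$
Whether a block belongs to run $k$ is known before the block starts. By (7), the expected regret of that run is at most
$$4(\max h-\min h)+50\varepsilon n+\frac{42(w_k+1)}{\lambda_k}.\tag{8}$$

A run $k\ge1$ can start only if $w_{k-1}\le\min\{V,n\}$. So every run that starts has $B_k\le w_k\le2n$, and hence $B_k/(4n)\le\varepsilon\le B_k/n$. Also $\lambda_k^2(B_k/n)^{1-d}=B_k$. It follows that (8) is $\lesssim B_k$, with an extra factor $\log^5T$ if $d=1$. Finally, the numbers $B_k$ grow geometrically, and $w_k\le\max\{n^{1-1/d},2V\}$ for all runs that can start. Their sum is $\lesssim\Phi(T,V)$. ∎

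## Appendix B. Regret guarantees for audited hierarchical search

*Proof of Lemma 1.* Suppose that a leader with side $r$ and label $m$ is split after a payoff $y$. Then $y+6(r/2)\le m+6r$, so $U$ never increases. Also $m+6r-y\le9r=18(r/2)$, so the upper bound on $U-m_S$ holds when a leaf is created, and it persists. The remaining claims of part 1 follow from the definitions.

For part 2, at most $2^{dj}$ leaves of side $2^{-j}>\varepsilon$ are ever split. Sum $2^{(d-1)j}$ over these $j$.

For part 3, every label other than the initial one was observed during $I$ at the center of the leaf's parent. Hence
$$|u_t(x)-m_S|\le2r_S+V(I)\qquad\text{for all }x\in S,$$
and this also holds for the initial leaf. It gives $M_t\le U+V(I)$ and bounds any excess by $V(I)$. An excess is at most $1$ and is larger than $r_S\ge\varepsilon$. ∎

**Lemma B.1.** *Suppose that AHS has accuracy $\varepsilon$ at round $t$, and that $e=M_t-U>0$. With conditional probability at least $\varepsilon(e/2)^{d-1}$, the query fails with excess at least $e/2$.*

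*Proof.* Let $Q$ be the set of points of $\mathcal K$ within $e/2$ of a fixed maximizer of $u_t$. Since $e\le1$, its volume is at least $(e/2)^d$. If a leaf $S$ meets $Q$, then every $x\in S$ satisfies
$$u_t(x)\ge U+e/2-r_S\ge m_S+5r_S+e/2.$$
So every query in such a leaf fails with excess at least $e/2$.

If one of these leaves has $r_S\ge e/2$, it is audited with probability $\varepsilon r_S^{d-1}\ge\varepsilon(e/2)^{d-1}$. Otherwise, the audit density is at least $2\varepsilon/e$ throughout $Q$, which gives the same bound. ∎

*Proof of Proposition 2.* Let $\varepsilon_t$ be the accuracy at round $t$, let $e_t=(M_t-U)_+$, and let $r_t$ be the side of the queried leaf. By Lemma 1, a query that does not fail has regret at most $e_t+21r_t$. A failed query has regret at most $1$.

Audits contribute exactly $\varepsilon_t$ to the conditional mean of $r_t$. A step that does not fail either has $r_t=\varepsilon_t$ or splits a leaf. Hence, in every dimension,
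$$\mathbb E[\operatorname{DynReg}(\tau)]\le\mathbb E\Big[\sum_{t\le\tau}(e_t+42\varepsilon_t)+\sum_{k\le N}\big(1+21H(\varepsilon^{(k)})\big)\Big].\tag{9}$$

For $d\ge2$, Lemma B.1 gives
$$e_t\le\varepsilon_t+\varepsilon_t^{2-d}e_t^{d-1}\le\varepsilon_t+2^{d-1}\varepsilon_t^{1-d}\,\mathbb P(\text{failure at }t\mid\text{past},u_t).$$
Each episode has at most one failure. So the right side of (9) is at most a constant times
$$\mathbb E\Big[T(N/T)^{1/d}+\sum_{k\le N}(T/k)^{1-1/d}\Big]\lesssim T^{1-1/d}\,\mathbb E[N^{1/d}].$$

The episodes are disjoint, so part 3 of Lemma 1 gives
$$V_T\ge\sum_{k\le F}(k/T)^{1/d}\ge\tfrac12F^{1+1/d}T^{-1/d}.$$
Rearranging, $T^{1-1/d}F^{1/d}\le T^{d/(d+1)}(2V_T)^{1/(d+1)}\le2\Psi(T,V_T)$. ∎

*Proof of Theorem 2.* By Remark 1, we may take the horizon to be known. For $d\ge2$, apply Proposition 2 with $N\le F+1$.

For $d=1$, suppose that $A_1\ge\min\{1,V_T\}$. Let $v_k$ be the excess of the $k$-th failure. Lemma 1 gives $v_k\le A_1\le A_k$ and $\sum_kv_k\le V_T$. Therefore
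$$\sum_{k\le F}\frac{v_k}{\varepsilon^{(k)}}\le3\sqrt T\sum_{k\le F}\big(\sqrt{A_{k+1}}-\sqrt{A_k}\big)\le3\sqrt{T(A_1+V_T)}.$$
The left side is at least $F$, since $v_k>\varepsilon^{(k)}$. By Lemma B.1, its expectation is also at least $\frac12\mathbb E\sum_te_t$. Moreover, $\varepsilon_t\le2\sqrt{(A_1+V_T)/T}$ and $H(\varepsilon^{(k)})\le\log_2T$.

Thus (9) is $\lesssim\sqrt{T(A_1+V_T)}\log(2T)$. Take $A_1=1$ in general, and $A_1=\min\{1,V+1/T\}$ when $V$ is known. ∎

## Appendix C. Regret guarantees for the combined policy

**Overview.** We show that the policy gains $\beta$ over CDA in each scouting frame, up to small charges. These gains pay for the tracking phases. We then show that a scouting phase ends before CDA accumulates much dynamic regret. By Remark 1, the horizon is known. Write $\Psi=\Psi(T,V_T)$.

**Step 1: Gains and charges.** In a scouting frame, put $c=y^2-y^1$ if $\beta>0$, and $c=0$ otherwise. The value $\beta$ and the probe's query point are determined before the fair coin is tossed. So, conditionally on the past and on $a$,
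$$\mathbb E[\text{payoff of the frame}]=\sum_{t\in\text{frame}}u_t(a)+\mathbb Ec.\tag{10}$$

Define the frame's *charge* $\kappa$ to be $7$ if a probe is reset, $9r$ if a leaf of side $r$ is split without a reset, and $0$ otherwise. We claim that
$$c\ge\beta-\kappa.\tag{11}$$
This is clear if $\beta=0$. In a reset, it follows from $c\ge-1$ and $\beta\le6$. In the remaining case, let $r$ be the leader's side. Then $y^2\ge U-9r$ and $y^1\le y^0+\varepsilon$, so $c\ge\beta-9(r-\varepsilon)$. Either $r=\varepsilon$ or the leader is split, and (11) follows.

A probe of accuracy $1$ has a negative bid, so it never acts. By Lemma 1, a probe of initial accuracy $\varepsilon_0<1$ incurs total charge at most
$$\sum_{\varepsilon=\varepsilon_0,2\varepsilon_0,\dots,1/2}(9\varepsilon^{1-d}+7)\le32\varepsilon_0^{1-d}.$$
The expected charge of a window of length $n$ is thus at most $32(q_nn^{1-1/d}+\alpha_in)\le64\alpha_in$. Let $\mathbb E_i$ denote expectation given the history at the start of stage $i$. Summing over windows gives
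$$\mathbb E_i\sum\kappa\le W_i/4,\tag{12}$$
where the sum is over the scouting frames of the stage.

By Proposition 2, the conditional expected dynamic regret of tracking phase $i$ is at most
$$C_12^iT^{1-1/d}+12\le W_i/2.\tag{13}$$

**Step 2: Static regret.** Fix $x$, and let $t(s)$ be the round reported to CDA in frame $s$. It is uniform on the frame and independent of the past and of CDA's action $a_s$. Summing over all scouting frames,
$$\mathbb E\sum_s\sum_{t\in s}[u_t(x)-u_t(a_s)]=3\,\mathbb E\sum_s[u_{t(s)}(x)-u_{t(s)}(a_s)].$$
Condition on all randomness other than CDA's own. Scouting phases end only between CDA's blocks, so each block's four functions are fixed when it starts. The functions $u_{t(s)}$ form a subsequence of the stream, and their variation is at most $V_T$. By Proposition 1, the displayed quantity is $\lesssim\Phi(T,V_T)$.

Let $P_i$ be the probability that stage $i$ begins, and $Q_i$ the probability that its tracking phase begins. On the latter event, the values $\beta\ge0$ of the stage sum to at least $W_i$. By (10)–(13), the remaining expected regret against $x$ is at most
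$$\sum_i\Big(\frac{W_iP_i}4-W_iQ_i+\frac{W_iQ_i}2\Big)\le\frac{W_0}4,$$
since $P_{i+1}\le Q_i$ and $W_{i+1}=2W_i$. This proves the static bound of Theorem 3.

**Step 3: Dynamic regret while scouting.** Let $g_s=M_t-u_t(a_s)$, where $t$ is the first round of frame $s$.

**Lemma C.1.** *Over the scouting frames of stage $i$,*
$$\mathbb E_i\sum_sg_s\lesssim W_i+(\Lambda+2^{-i}\Lambda^2)\Psi.$$

*Proof.* Consider a probe of initial accuracy $\varepsilon_0$ on a window $I$. A reset at accuracy $\varepsilon$ implies $V(I)>\varepsilon$, either by Lemma 1 or because $y^1>y^0+\varepsilon$. So the probe's accuracy never exceeds $\varepsilon_0+2V(I)$. Lemma 1 also gives $U\ge M_t-V(I)$. In every scouting frame $s$ of $I$, we therefore have
$$\beta_s\ge g_s-10\varepsilon_0-21V(I).\tag{14}$$

Let $n$ be the largest power of two not exceeding $\min\{T/3,(T/V_T)^{d/(d+1)}\}$, where $T/0=\infty$. Then $Tn^{-1/d}+nV_T\lesssim\Psi$. From now on we consider only windows of length $n$.

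Condition on the history before the phase, and on all randomness except the coins that decide which probes of the phase are deep. The feedback of CDA does not depend on the probes. Hence the sequence $g_s$ that would arise if the phase never ended is now deterministic, and it agrees with the actual sequence during the phase. For $s\in I$, from the start of the phase onward, put
$$\tilde g_s=\big(g_s-20n^{-1/d}-21V(I)\big)_+.$$
The differences $g_s-\tilde g_s$ are nonnegative and sum to at most $20Tn^{-1/d}+21nV_T\lesssim\Psi$. It remains to bound the sum of $\tilde g_s$ over the phase.

By (14), during the phase we have $\tilde g_s\le\beta_s$ in deep windows, and $\tilde g_s\le\beta_s+20(\alpha_in)^{-1/(d-1)}$ in the others. The stopping rule gives $\sum\beta_s\le W_i+24\le2W_i$. So a window $I$ contributes at most
$$Z_I=\min\Big\{\sum_{s\in I}\tilde g_s,\ W'\Big\},\qquad\text{where }W'=2W_i+20n(\alpha_in)^{-1/(d-1)}.$$

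Each $Z_I$ is deterministic, and whether the phase reaches $I$ is independent of the coin of $I$. Consequently,
$$q_n\,\mathbb E\sum_{I\text{ reached}}Z_I=\mathbb E\sum_{I\text{ reached and deep}}Z_I\le2W_i+W'\le2W'.$$
Here the last window reached contributes at most $W'$. All earlier ones are played to their end, so the deep ones among them contribute at most $\sum\beta_s$ in total.

Since $d\ge2$, $n\le T$ and $W_i\ge T^{1-1/d}$, we have
$$n(\alpha_in)^{-1/(d-1)}\le T(\alpha_iT)^{-1/(d-1)}\le256\Lambda T^{1-1/d}.$$
Also $1/q_n\le1+256\Lambda Tn^{-1/d}/W_i$. Hence
$$\frac{W'}{q_n}\lesssim\big(W_i+\Lambda T^{1-1/d}\big)\Big(1+\frac{\Lambda\Psi}{W_i}\Big)\lesssim W_i+(\Lambda+2^{-i}\Lambda^2)\Psi.\qquad∎$$

**Putting everything together.** In a scouting frame $s$, viewed as an interval of rounds,
$$\sum_{t\in s}[M_t-u_t(a_s)]\le3g_s+4V(s).$$
The terms $V(s)$ sum to at most $V_T\le\Psi$ over the whole horizon. By (10)–(13) and Lemma C.1, the other contributions of stage $i$ to the expected dynamic regret are $\lesssim W_i+(\Lambda+2^{-i}\Lambda^2)\Psi$.

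A stage $i\ge1$ can begin only after a tracking phase with $2^{d(i-1)}$ failures. This forces $i\lesssim\Lambda$ and, by Proposition 2, $W_i\lesssim\Psi$. Summing over the possible stages gives $\mathbb E[\operatorname{DynReg}(T)]\lesssim\Lambda^2\Psi$, which completes the proof of Theorem 3. ∎

## Appendix D. Lower bounds

We use the usual hidden-bump construction [9, 10], repeated over batches as in [3]. Divide $\mathcal K$ into $m^d$ cubes of side $1/m$. For a cube $S$ with center $c_S$, let
$$\phi_S(x)=\Big(\frac1{2m}-\|x-c_S\|\Big)_+.$$
All random streams below are independent of the policy. A lower bound on their average regret therefore holds for some fixed stream.

**A fixed function.** Present $\phi_S$ for $n$ rounds, with $m=\lceil(2n)^{1/d}\rceil\le3n^{1/d}$ and $S$ uniform. The actions that the policy would take on zero feedback are independent of $S$. They all miss $S$ with probability at least $1/2$, and then the policy earns nothing. Its expected regret against $c_S$ is at least
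$$\frac n{4m}\ge\frac{n^{1-1/d}}{12}.\tag{15}$$
Taking $n=T$ proves part 1 of Theorem 4 for $V\le T^{1-1/d}$, and part 2 for $V\le T^{-1/d}$.

**Static regret.** Let $V>T^{1-1/d}$. Put $\sigma=V/T$ and $m=2\lceil(T/\sigma^2)^{1/(d+2)}\rceil$, so that $m\ge1/\sigma$. With $S$ uniform and $\zeta_t$ independent and uniform on $[0,1]$, set
$$u_t(x)=\sigma\zeta_t+\zeta_t(1-\zeta_t)\phi_S(x).$$
For $a=\phi_S(x)/\sigma\le1/2$, the map $\chi(\zeta)=\zeta+a\zeta(1-\zeta)$ is an increasing diffeomorphism of $[0,1]$. So $u_t$ takes values in $[0,\sigma]$, Assumption 1 holds, and $V_T\le V$.

If $p_a$ is the density of $\chi(\zeta_t)$, then
$$\mathrm{KL}(p_0\|p_a)=\int_0^1\log\frac1{p_a}\le\int_0^1\frac1{p_a}-1=\int_0^1(\chi')^2-1=\frac{a^2}3.$$
Let $\mathbb P_S$ be the law of the actions and observations, and $\mathbb P_0$ the corresponding law with $\phi_S$ replaced by $0$. Let $N_S$ count the plays in $S$. The chain rule for relative entropy [6] gives
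$$\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\frac{\mathbb E_0N_S}{12m^2\sigma^2}.$$
The average of the right side over $S$ is $T/(12\sigma^2m^{d+2})\le1/96$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_SN_S$ is at most $T/m^d+T/\sqrt{192}\le3T/4$.

Every play has nonnegative regret against $c_S$, and a play outside $S$ has expected regret $1/(12m)$. The expected regret is therefore at least
$$\frac T{48m}\gtrsim T^{\frac{d-1}{d+2}}V^{\frac2{d+2}},$$
which is the larger term of $\Phi(T,V)$ in this range.

**Dynamic regret.** Let $V>T^{-1/d}$, and put $n=\lceil(T/V)^{d/(d+1)}\rceil\le T$. Use an independent copy of the construction in (15) on each of $\lfloor T/n\rfloor$ consecutive batches, and keep the last function for any remaining rounds. The variation is at most $T/(2mn)\le Tn^{-1-1/d}\le V$. The expected dynamic regret is at least
$$\frac{Tn^{-1/d}}{24}\gtrsim T^{\frac d{d+1}}V^{\frac1{d+1}},$$
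which is the larger term of $\Psi(T,V)$ in this range.

**Adaptation in dimension one.** This is the familiar detection-delay argument for finitely many arms; see [17, 18]. Let $u(x)=(\frac18-|x-\frac14|)_+$. On the constant stream $u$, the expected number of visits to $(\frac12,1]$ is at most $8B$.

Put $k=\lceil16B\rceil$. We may assume that $k\le T$, since the claim is otherwise trivial. Among $k$ disjoint intervals of $\lfloor T/k\rfloor$ rounds, one contains such a visit with probability at most $1/2$. From the start of that interval onward, add $(\frac14-|x-\frac34|)_+$ to $u$. The new stream has variation at most $1/4$. With probability at least $1/2$, the policy stays in $[0,\frac12]$ throughout the interval and loses at least $1/8$ per round. This proves part 3 and completes the proof of Theorem 4. ∎
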